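\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.0in]{geometry}

\DeclareMathOperator{\sign}{sign}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{The Least Bias of Low-Order Non-Separable Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the bias of L1-norm regularization can be removed by a penalty that keeps the least squares objective function convex and is a sum of terms in $d$ variables each. For a random $M\times N$ observation matrix and signals with $k\ge d$ spikes of bounded amplitude, we show that the least bias, relative to that of the L1 norm, is $(\Lambda k/M)^{d-1}$, where $\Lambda$ lies between constant multiples of $\log(N/M)$ and $\log^2(N/M)$. Thus bivariate terms remove almost all of the bias. The upper bound comes from an explicit penalty, which also applies to deconvolution. The lower bound holds for every matrix with normalized columns, even when the penalty is tailored to it. We also show that, for a generic matrix, a non-negative penalty of the customary type (the L1 norm plus a concave function) can differ from the L1 norm exactly when $d>N-M$.
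\end{abstract}

\section{Introduction}

Regularization by the $\ell_1$ norm leads to a convex problem, but it shrinks large signal values. Non-convex penalties that level off avoid this bias \cite{FanLi,MCP}, usually at the cost of convexity. A third option is a non-convex penalty whose negative curvature is offset by the data fidelity term \cite{Blake,Nikolova}.

Selesnick and Bayram \cite{SB} observed that a separable penalty cannot take this option when the observation matrix is singular, and that a sum of bivariate terms sometimes can. Their penalty is effective for certain convolution filters. For others it collapses to the $\ell_1$ norm, and they concluded that terms in more variables would be required \cite[Sec.~8]{SB}. Subsequent penalties for general matrices couple all the variables at once \cite{SF,GMC}.

In this paper, we ask what is gained from each additional variable in the terms of a penalty. For random matrices, each one multiplies the least attainable bias by about $k/M$, the number of spikes per measurement. This gain is unavailable to penalties of the type used so far, and it requires a bound on the signal amplitude.

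\subsection{Basic problem statement}

Let $H$ be an $M\times N$ matrix and let $\lam>0$. We consider the objective function
\begin{equation}\label{eq:F}
F(x)=\half\norm{y-Hx}_2^2+\lam\psi(x),\qquad \psi(x)=\norm{x}_1+\Theta(x).
\end{equation}

\begin{defn}
The penalty $\psi$ is \emph{admissible} if $\Theta$ is continuously differentiable, $\Theta(0)=0$, $\nabla\Theta(0)=0$, and $F$ is convex. A function has \emph{order $d$} if it is a sum of functions, each depending on at most $d$ of the variables.
\end{defn}

Admissibility does not depend on $y$. The conditions at the origin fix the scale: as for the $\ell_1$ norm, $x=0$ minimizes $F$ exactly when $\norm{H\tr y}_\infty\le\lam$. Separable penalties have order 1, and the penalty of \cite{SB} has order 2. The terms may depend on $H$ in any way, and their variables need not be adjacent.

Suppose a minimizer $\hat x$ has support $T$, and the corresponding submatrix $H_T$ is injective. Then $\hat x$ differs from the least squares fit on $T$ by
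\[
-\lam\,(H_T\tr H_T)^{-1}\bigl(\partial_n\psi(\hat x)\bigr)_{n\in T}.
\]
Hence, following \cite{FanLi}, we measure bias by the slope of the penalty at large values.

\begin{defn}
For $0<A\le B\le\infty$, the \emph{bias} of $\psi$ is
\[
\beta(\psi;k,A,B)=\sup\bigl\{\abs{\partial_n\psi(x)} : \norm{x}_0\le k,\ \norm{x}_\infty\le B,\ \abs{x_n}\ge A\bigr\}.
\]
Its infimum over admissible penalties of order $d$ is denoted $\beta_d(k,A,B)$.
\end{defn}

The $\ell_1$ norm has bias 1. Our aim is to find $\beta_d$. For a random matrix with unit columns, $2\le d\le k$, and amplitudes $A$, $B$ that are suitable fixed multiples of $\lam$, we show in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:law}
\Bigl(c\,\frac{k\log(N/M)}{M}\Bigr)^{d-1}\le\beta_d(k,A,B)\le\Bigl(C\,\frac{k\log^2(N/M)}{M}\Bigr)^{d-1}.
\end{equation}
When $N$ is proportional to $M$, the two sides differ only in the constants. In contrast, $\beta_d(k,A,\infty)=1$. Theorem~\ref{thm:acc} and Corollary~\ref{cor:err} translate the two bounds into statements about the estimation error.

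\subsection{Related work}

The limitation of separable penalties is Lemma~3 of \cite{SB}. Other lower bounds are known for separable penalties \cite{ZWJ} and for seminorm penalties \cite{Bellec}. We know of no earlier bound on the bias in terms of the order.

The bivariate penalty \cite{SB}, its multivariate successor \cite{SF}, and the generalized minimax-concave (GMC) penalty \cite{GMC} all have a concave $\Theta$. The extensions in \cite{Lanza,Abe} likewise subtract a convex function from a convex regularizer. Error bounds for GMC are given in \cite{Liu}. Theorem~\ref{thm:rigid} shows that, for a generic wide matrix, a non-negative penalty with concave $\Theta\ne0$ has a term in more than $N-M$ variables.

Atamt\"urk and G\'omez \cite{AG} obtain non-separable penalties by splitting small positive semidefinite blocks off the quadratic term. Without a ridge term, such blocks exist only if the row space of $H$ contains sparse vectors. Pairwise terms are used in \cite{BB} for a different purpose, namely sparsity within groups. In \cite{LW15,LW17,Carlsson}, bias is removed under conditions on $H$ like the one we use, but the objective function is non-convex.

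We use several ideas from elsewhere. The construction rests on the strong convexity of entropy in the $\ell_1$ norm, familiar from mirror descent \cite{BT}. The lower bound combines the symmetrization of Minsky and Papert \cite{MP} with a pigeonhole argument from discrepancy theory \cite{Beck}. The proof of Theorem~\ref{thm:rigid} uses a principle of Kirchheim and Kristensen \cite{KK}: for a homogeneous function, convexity in certain directions can force a global supporting plane.

\subsection{Notation}

We write $\norm{x}_0$ for the number of non-zero entries of $x$, and $e_n$ for the standard basis vectors. Logarithms are natural. The vector $x_J$ agrees with $x$ on the index set $J$ and is zero elsewhere. For a function $f$ on $\RR^N$, we define
\begin{equation}\label{eq:mobius}
f_I(x)=\sum_{J\subseteq I}(-1)^{\abs{I\setminus J}}f(x_J),
\qquad\text{so that}\qquad
f(x_J)=\sum_{I\subseteq J}f_I(x)
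\end{equation}
by M\"obius inversion. The function $f_I$ depends only on $x_I$, and it vanishes if $f$ is independent of one of the variables in $I$. Hence $f$ has order $d$ if and only if $f_I=0$ whenever $\abs{I}>d$. In particular, order $d$ is preserved by averages and pointwise limits.

\section{Univariate Functions}

The penalty of Sec.~\ref{sec:pen} is built from two univariate functions. They depend on a parameter $m$ with $0<m\le N$, through
\[
\ell=\log(eN/m)\ge1,\qquad \eps=e^{-\ell}=m/(eN).
\]

\begin{defn}\label{def:bs}
Let $b$ and $s$ be the even functions with $b(0)=s(0)=0$ whose derivatives for $t\ge0$ are
\[
b'(t)=\begin{cases} t/\eps, & t\le\eps\\ 2+(\log t)/\ell, & t\ge\eps,\end{cases}
\qquad\qquad
s'(t)=\max\{b'(t)-t,\ -1\}.
\]
\end{defn}

If $b'$ were omitted from $s'$, then $\abs{t}+s(t)$ would be the minimax concave penalty \cite{MCP}. The term $b'$ makes it strongly convex near zero.

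\begin{prop}\label{prop:bs}
The functions $b$ and $s$ are continuously differentiable, with $b'(0)=s'(0)=0$. The function $b$ is convex and non-negative, and $s'(t)=-1$ for $t\ge5$. Outside a finite set, both are twice continuously differentiable and
\begin{equation}\label{eq:bs}
0<1/b''(t)\le\eps+2\ell\,b(t),\qquad s''(t)\ge b''(t)-1.
\end{equation}
\end{prop}

\begin{proof}
It suffices to consider $t\ge0$. Both expressions for $b'(\eps)$ equal 1, and $b'$ is increasing. For $t<\eps$ we have $1/b''(t)=\eps$. For $t>\eps$ we have $1/b''(t)=\ell t$ and $b(t)\ge t-\eps/2\ge t/2$. This gives the first inequality.

The function $1+b'(t)-t$ is positive on $[0,1]$, decreasing on $[1,\infty)$, and negative at $t=5$. Let $t_0\in(1,5)$ be its zero. For $t<t_0$ we have $s''=b''-1$. For $t>t_0$ we have $s'=-1$ and $b''\le1$.
\end{proof}

\section{Penalties of Order $d$}\label{sec:pen}

\begin{defn}\label{def:pen}
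Let $d\ge2$. Define functions on $\RR^N$ by
\[
u(x)=\frac{4\ell}{m}\sum_n b(x_n),\qquad
S(x)=\sum_n s(x_n)+\frac{m}{4\ell d}\,u(x)^d.
\]
For $a>0$, define the penalty $\psi(x;a)=\norm{x}_1+S(ax)/a$.
\end{defn}

Expanding $u^d$ shows that the penalty has order $d$. For $d=2$, the non-separable part of $S$ is
\[
\frac{2\ell}{m}\sum_{i,j}b(x_i)\,b(x_j).
\]
The penalty is non-negative and coercive, so $F$ has a minimizer. The gradient of $S$ is given by
\begin{equation}\label{eq:grad}
\partial_nS(x)=s'(x_n)+u(x)^{d-1}\,b'(x_n),
\end{equation}
and it can be evaluated in $O(N)$ operations. Note that $\partial_nS(x)=0$ whenever $x_n=0$.

The following lemma, proven in Appendix~\ref{app:curv}, shows that $S$ has negative curvature only in directions that are nearly sparse.

\begin{lemma}\label{lem:curv}
For all $x,v\in\RR^N$,
\[
S(x+v)\ge S(x)+\nabla S(x)\tr v-\half\Bigl(\norm{v}_2^2-\frac1m\norm{v}_1^2\Bigr).
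\]
\end{lemma}

The data fidelity term therefore needs to supply curvature only in those directions. We assume that, for some $\alpha>0$,
\begin{equation}\label{eq:rsc}
\norm{Hv}_2^2\ge\alpha\Bigl(\norm{v}_2^2-\frac1m\norm{v}_1^2\Bigr)\qquad\text{for all } v\in\RR^N.
\end{equation}
This is the standard restricted strong convexity condition \cite{LW15}. For random matrices, $m$ is comparable to $M/\log(N/M)$; see Sec.~\ref{sec:random}.

\begin{theorem}\label{thm:upper}
Let $H$ satisfy \eqref{eq:rsc} and let $0<a\le\alpha/\lam$. Then the penalty in Definition~\ref{def:pen} is admissible. For $5/a\le B<\infty$, its bias satisfies
\begin{equation}\label{eq:upper}
\beta(\psi;k,5/a,B)\le\kappa\Bigl(4\kappa aB\,\frac{k\ell}{m}\Bigr)^{d-1},
\qquad \kappa=2+\frac{\log(aB)}{\ell}.
\end{equation}
\end{theorem}

\begin{proof}
Write $F(x)=f(x)+\lam\norm{x}_1$. Lemma~\ref{lem:curv} and \eqref{eq:rsc} give
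\begin{equation}\label{eq:f}
f(x+v)\ge f(x)+\nabla f(x)\tr v+\half\Bigl(1-\frac{\lam a}{\alpha}\Bigr)\norm{Hv}_2^2.
\end{equation}
Hence $f$ and $F$ are convex. If $a\abs{x_n}\ge5$, then $s'(ax_n)=-\sign(x_n)$, so \eqref{eq:grad} gives
\[
\abs{\partial_n\psi(x;a)}=u(ax)^{d-1}\,b'(a\abs{x_n}).
\]
On $[0,aB]$ we have $b'\le\kappa$ and $b\le\kappa aB$. This yields \eqref{eq:upper}.
\end{proof}

\section{Sparse Reconstruction}

\subsection{Accuracy of the minimizer}

We compare the minimizer of $F$ with the least squares fit on a given support $T$.

\begin{theorem}\label{thm:acc}
Let $H$ satisfy \eqref{eq:rsc} and have columns of norm at most 1. Use the penalty in Definition~\ref{def:pen} with $a=\alpha/(2\lam)$. Let $1\le\abs{T}=k\le m/8$, and let $x^\circ$ minimize $\norm{y-Hx}_2$ among vectors supported in $T$. Suppose
\[
\norm{H\tr(y-Hx^\circ)}_\infty\le\frac\lam2,\qquad
\min_{n\in T}\abs{x^\circ_n}\ge\frac5a,\qquad
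\beta:=\max_{n\in T}\abs{\partial_n\psi(x^\circ;a)}\le\half.
\]
Then every minimizer $\hat x$ of $F$ satisfies
\begin{equation}\label{eq:acc}
\norm{\hat x-x^\circ}_2\le8\beta\lam\sqrt{k}/\alpha.
\end{equation}
If also $128k\beta^2<\alpha$, then the minimizer is unique and is supported in $T$.
\end{theorem}

The theorem is proven in Appendix~\ref{app:acc}. The number $\beta$ is bounded by \eqref{eq:upper} with $B=\norm{x^\circ}_\infty$. Up to a constant, \eqref{eq:acc} is the usual error bound for the $\ell_1$ norm multiplied by $\beta$. If the true signal is supported in $T$, the noise is white Gaussian with variance $\sigma^2$, and $\lam=4\sigma\sqrt{\log N}$, then the first hypothesis holds with probability at least $1-2/N$ by a union bound.

\subsection{Sparse deconvolution}

For convolution, we apply the penalty in a sliding window, so that the bias depends only on the local density of spikes. Let $H$ denote full convolution with a finite impulse response whose frequency response is $H(\om)$. Extend signals by zero, and write $x^{(n)}=(x_{n+1},\dots,x_{n+W})$ for $n\in\mathbb{Z}$.

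\begin{theorem}\label{thm:deconv}
Suppose $\abs{H(\om)}^2\ge\alpha>0$ outside $J\ge1$ arcs of length $2\pi/W$. Let $S$ be given by Definition~\ref{def:pen} in dimension $W$ with $m=2W/(5J)$, so that $\ell=\log(5eJ/2)$. If $0<a\le\alpha/\lam$, then
\[
\psi(x)=\norm{x}_1+\frac1{aW}\sum_nS(ax^{(n)})
\]
is admissible and has order $d$. If $\norm{x}_\infty\le B$, $\abs{x_i}\ge5/a$, and every window contains at most $k$ spikes, then $\abs{\partial_i\psi(x)}$ is at most the right side of \eqref{eq:upper}.
\end{theorem}

\begin{proof}
We use Gallagher's argument \cite{Gallagher}. Let $\hat v$ be the Fourier transform of $v$, and let $K(\om)=\sum_{n=1}^We^{-\mathrm{j}n\om}$. For $\abs{\om}\le\pi/W$ we have $\abs{K(\om)}\ge2W/\pi$. On an arc $E$ with center $\om_0$, Parseval's identity therefore gives
\[
\frac1{2\pi}\int_E\abs{\hat v}^2\,d\om
\le\frac{\pi^2}{4W^2}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\abs{K(\om-\om_0)\,\hat v(\om)}^2\,d\om
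\le\frac{\pi^2}{4W^2}\sum_n\norm{v^{(n)}}_1^2.
\]
Each index lies in $W$ windows, and $\pi^2J/(4W)\le1/m$. Hence
\[
\norm{Hv}_2^2\ge\frac{\alpha}{W}\sum_n\Bigl(\norm{v^{(n)}}_2^2-\frac1m\norm{v^{(n)}}_1^2\Bigr).
\]
Summing Lemma~\ref{lem:curv} over the windows now gives \eqref{eq:f}, so $F$ is convex. Finally, $\partial_i\psi(x)$ is an average over $W$ windows of the slopes bounded in Theorem~\ref{thm:upper}.
\end{proof}

A filter with $J$ nulls satisfies the hypothesis for every $W$, although $\alpha$ decreases as $W$ grows. This includes the moving averages for which the penalty of \cite{SB} equals the $\ell_1$ norm. Bivariate terms thus suffice for these filters, provided the two samples in a term may be further apart.

\section{Limitations of Low-Order Penalties}

\subsection{Bounded amplitudes}

We now show that the exponent $d-1$ in \eqref{eq:upper} cannot be improved. Along a vector that $H$ nearly annihilates, convexity prevents the slope of the penalty from falling much. Such vectors can be found with about $M$ spikes or fewer. The mean slope is a polynomial of degree at most $d-1$ in the number of spikes, so it cannot be too small for all signals with at most $k$ spikes.

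We call a non-zero element of $\{0,1,-1\}^N$ a \emph{sign vector}. For a sign vector $w$ and a fixed amplitude $A>0$, put
\[
D(w)=\frac{d}{dt}\psi(tw)\Big|_{t=A}=\sum_{n:\,w_n\ne0}w_n\,\partial_n\psi(Aw).
\]

\begin{lemma}\label{lem:poly}
Let $\psi$ be admissible of order $d$, and let $1\le d\le k\le K$. Suppose a sign vector $v$ satisfies $\norm{v}_0\le K$ and $A\norm{Hv}_2^2\le\lam\norm{v}_0/2$. Then there is a sign vector $w$ with $\norm{w}_0\le k$ and
\[
\abs{D(w)}\ge\half\Bigl(\frac{k}{4eK}\Bigr)^{d-1}\norm{w}_0.
\]
\end{lemma}

\begin{lemma}\label{lem:pigeon}
Let the columns of $H$ have norm at most 1, and let $\delta>0$. Suppose an integer $1\le p\le N$ satisfies
\[
p\log\lfloor N/p\rfloor>7M\log\bigl(2+16/\sqrt\delta\,\bigr).
\]
Then there is a sign vector $v$ with $\norm{v}_0\le2p$ and $\norm{Hv}_2^2\le\delta\norm{v}_0$.
\end{lemma}

The lemmas are proven in Appendices~\ref{app:poly} and~\ref{app:pigeon}.

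\begin{theorem}\label{thm:lower}
Let $H$ be any $M\times N$ matrix with columns of norm at most 1. Let $A>0$, and suppose an integer $1\le p\le N$ satisfies
\begin{equation}\label{eq:p}
p\log\lfloor N/p\rfloor\ge7M\log\bigl(2+23\sqrt{A/\lam}\,\bigr).
\end{equation}
Let $1\le d\le k\le2p$ and put
\[
\underline\beta=\half\Bigl(\frac{k}{22p}\Bigr)^{d-1}.
\]
For every admissible penalty of order $d$, there is a sign vector $w$ with $\norm{w}_0\le k$ and $\abs{D(w)}\ge\underline\beta\,\norm{w}_0$. In particular, $\beta_d(k,A,B)\ge\underline\beta$ for all $B\ge A$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:pigeon} with $\delta=\lam/(2A)$, noting that $16\sqrt2<23$. Then apply Lemma~\ref{lem:poly} with $K=2p$, noting that $8e<22$.
\end{proof}

The bias appears as estimation error even without noise. The following is a converse to Theorem~\ref{thm:acc}.

\begin{cor}\label{cor:err}
In the setting of Theorem~\ref{thm:lower}, let $\psi$ be admissible of order $d$. Suppose $\norm{Hv}_2^2\le\rho\norm{v}_2^2$ whenever $\norm{v}_0\le k$, and let $0\le\eta\le A/(2\sqrt k)$. Suppose that, for every $x$ with at most $k$ spikes, all of magnitude in $[A/2,3A/2]$, the function $F$ with $y=Hx$ has a minimizer $\hat x$ that vanishes off the support of $x$ and satisfies
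\[
\norm{\hat x-x}_2\le\eta\sqrt{\norm{x}_0}.
\]
Then $\rho\eta\ge\lam\underline\beta$.
\end{cor}

\begin{proof}
Take $w$ from Theorem~\ref{thm:lower}, with support $T$ of size $j$. Let $\mathcal{B}$ be the set of $x$ supported in $T$ with $\norm{x-Aw}_2\le\eta\sqrt j$. To $x\in\mathcal{B}$, assign the set of all $Aw+x-\hat x$, where $\hat x$ is a minimizer as in the hypothesis. This is a non-empty convex subset of $\mathcal{B}$, and the assignment has a closed graph. By Kakutani's theorem it has a fixed point $x$. Then $Aw$ minimizes $F$ for $y=Hx$. Differentiating $F$ along $w$ gives $\lam D(w)=(Hw)\tr H(x-Aw)$. Hence $\lam\underline\beta j\le\rho\eta j$.
\end{proof}

\subsection{Unbounded amplitudes and concave functions}

The penalty in Definition~\ref{def:pen} has two unusual features. Its bias grows with the amplitude, and $S$ is not concave. Neither feature can be avoided.

\begin{theorem}\label{thm:rigid}
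Let $1\le d\le N$, and suppose every non-zero vector in the row space of $H$ has more than $d$ non-zero entries. Let $\psi$ be admissible of order $d$.
\begin{enumerate}
\item[(a)] If $\psi$ is Lipschitz, then $\limsup_{t\to\infty}\psi(tw)/t\ge1$ for some $w\in\{\pm e_1,\dots,\pm e_N\}$.
\item[(b)] For all $k\ge d$ and $A>0$, we have $\beta(\psi;k,A,\infty)\ge1$.
\item[(c)] If $\Theta$ is concave and $\psi\ge0$, then $\psi$ is the $\ell_1$ norm.
\end{enumerate}
\end{theorem}

The theorem is proven in Appendix~\ref{app:rigid}. Suppose $M<N$ and every $M$ columns of $H$ are linearly independent. A non-zero vector in the row space then has at most $M-1$ zeros, so the theorem applies to all $d\le N-M$.

For such $H$, this range is sharp in (a) and (c). For each $n$, choose a unit vector $z_n$ orthogonal to $M-1$ columns other than the $n$th. Then $H\tr z_n$ has $N-M+1$ non-zero entries, including the $n$th. Put
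\[
\Theta(x)=-\eta\sum_n\Bigl(\sqrt{1+(z_n\tr Hx)^2}-1\Bigr).
\]
This function is concave and Lipschitz, it has order $N-M+1$, and $\nabla^2\Theta\succcurlyeq-\eta NH\tr H$. For small $\eta>0$, the penalty is admissible and non-negative, and $\beta(\psi;1,A,\infty)<1$.

\section{Random Matrices}\label{sec:random}

Combining the preceding results gives \eqref{eq:law}.

\begin{theorem}\label{thm:main}
Fix $R\ge20$. There are constants $c,C>0$, depending only on $R$, with the following property. Let $N\ge CM$ and $L=\log(N/M)$. Let the columns of $H$ be independent and uniform on the unit sphere of $\RR^M$. With probability at least $1-2e^{-cM}$, for all $\lam>0$ and all integers $2\le d\le k\le cM/L$,
\[
\Bigl(\frac{ckL}{M}\Bigr)^{d-1}\le\beta_d(k,20\lam,R\lam)\le\Bigl(\frac{CkL^2}{M}\Bigr)^{d-1},
\]
while $\beta_d(k,A,\infty)=1$ for every $A>0$.
\end{theorem}

\begin{proof}
We take $c\le1$ and $C\ge134^2$, and we may assume $cM/L\ge2$.

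For the upper bound we use the restricted isometry property \cite[Theorem~5.65]{Vershynin}. There are absolute constants $c_0,C_0>0$ such that, if $M\ge C_0m_0\log(eN/m_0)$, then with probability at least $1-2e^{-c_0M}$,
\[
\tfrac34\norm{v}_2\le\norm{Hv}_2\le\tfrac54\norm{v}_2\qquad\text{whenever }\norm{v}_0\le m_0.
\]
We may take $m_0=\lfloor c_1M/L\rfloor$ for a small absolute constant $c_1$. If $c\le c_1$, then $m_0\ge2$.

As in \cite{CRT}, split any $v$ into blocks of $m_0$ entries in order of decreasing magnitude. The $\ell_2$ norms of the blocks after the first sum to at most $\norm{v}_1/\sqrt{m_0}$. Hence
\[
\tfrac34\norm{v}_2\le\norm{Hv}_2+2\norm{v}_1/\sqrt{m_0}.
\]
Squaring gives $\frac9{16}\norm{v}_2^2\le2\norm{Hv}_2^2+8\norm{v}_1^2/m_0$. Thus \eqref{eq:rsc} holds with $\alpha=1/4$ and $m=m_0/16$. Apply Theorem~\ref{thm:upper} with $a=1/(4\lam)$ and $B=R\lam$. Since $\ell=O(L)$, $1/m=O(L/M)$, and $\kappa\le2+\log R$, the upper bound follows.

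For the lower bound, take $p=\lceil66M/L\rceil\le67M/L$. Then $\lfloor N/p\rfloor\ge N/(134M)\ge\sqrt{N/M}$, so $p\log\lfloor N/p\rfloor\ge33M$. This implies \eqref{eq:p} for $A=20\lam$, and Theorem~\ref{thm:lower} applies.

Finally, almost surely every $M$ columns are independent, and $d\le N-M$. Theorem~\ref{thm:rigid}(b) gives $\beta_d(k,A,\infty)\ge1$, and the $\ell_1$ norm attains this value.
\end{proof}

\section{Conclusion}

This paper relates the bias of a convexity-preserving penalty to the number of variables in its terms. For a generic wide matrix, a non-negative penalty formed by adding a concave function to the $\ell_1$ norm needs terms in $N-M+1$ variables to have any effect. Once concavity is given up and amplitudes are bounded, bivariate terms reduce the bias for a random matrix to about $k/M$. Terms in $d$ variables reduce it to about $(k/M)^{d-1}$, and this exponent is optimal.

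Two questions are left open. The bases in \eqref{eq:law} differ by a factor $\log(N/M)$, which matters when $N/M$ is unbounded. Also, Theorem~\ref{thm:rigid} shows that an amplitude bound is needed, but we have not found the best dependence on $B$. The constants have not been optimized, and we make no claim about performance on small problems.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Let $v\ne0$ and $g(t)=S(x+tv)$. By Proposition~\ref{prop:bs}, $g$ is continuously differentiable, and it is twice continuously differentiable except at finitely many $t$. At any other $t$, put $z=x+tv$ and $u=u(z)\ge0$. With sums taken over those $n$ for which $v_n\ne0$,
\begin{align*}
g''(t)&=\sum_n\bigl[s''(z_n)+u^{d-1}b''(z_n)\bigr]v_n^2+(d-1)\,u^{d-2}\,\frac{4\ell}{m}\Bigl(\sum_nb'(z_n)v_n\Bigr)^2\\
&\ge(1+u^{d-1})\sum_nb''(z_n)v_n^2-\norm{v}_2^2,
\end{align*}
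where we used the second inequality in \eqref{eq:bs}. The first inequality in \eqref{eq:bs}, together with $u\le1+u^{d-1}$, gives
\[
\sum_n\frac1{b''(z_n)}\le N\eps+2\ell\sum_nb(z_n)\le\frac me+\frac{mu}2\le m\,(1+u^{d-1}).
\]
By the Cauchy--Schwarz inequality,
\[
\norm{v}_1^2\le m\,(1+u^{d-1})\sum_nb''(z_n)v_n^2.
\]
Hence $g''(t)\ge\norm{v}_1^2/m-\norm{v}_2^2$. Integrating twice over $[0,1]$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

The vector $H\tr(y-Hx^\circ)$ vanishes on $T$, and $\nabla S(ax^\circ)$ vanishes off $T$. Hence \eqref{eq:f} and the convexity of the absolute value give
\[
F(x^\circ+v)-F(x^\circ)\ge\frac14\norm{Hv}_2^2+\frac\lam2\norm{v_{T^c}}_1-\lam\beta\norm{v_T}_1.
\]
Suppose the left side is non-positive. Since $\beta\le1/2$, we get $\norm{v_{T^c}}_1\le\norm{v_T}_1$. Thus $\norm{v}_1^2\le4k\norm{v}_2^2\le(m/2)\norm{v}_2^2$, and \eqref{eq:rsc} gives $\norm{v}_2\le\sqrt{2/\alpha}\,\norm{Hv}_2$. Also $\norm{Hv}_2^2\le4\lam\beta\sqrt k\,\norm{v}_2$. Therefore
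\begin{equation}\label{eq:Hv}
\norm{Hv}_2\le4\lam\beta\sqrt{2k/\alpha},\qquad\norm{v}_2\le8\lam\beta\sqrt k/\alpha.
\end{equation}
This proves \eqref{eq:acc}.

Now let $\tilde x=x^\circ+v$ minimize $F$ among vectors supported in $T$. It is unique, because \eqref{eq:rsc} and \eqref{eq:f} make $F$ strictly convex on that subspace. The bounds \eqref{eq:Hv} apply to this $v$. If $128k\beta^2<\alpha$, then $\norm{Hv}_2<\lam/2$. Hence, for $n\notin T$,
\[
\abs{\partial_nf(\tilde x)}=\bigl|[H\tr(y-H\tilde x)]_n\bigr|<\lam.
\]
So $0\in\partial F(\tilde x)$. Since these inequalities are strict, $F(x)>F(\tilde x)$ for every $x$ not supported in $T$. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

Let $U$ be the support of $v$, and let $\nu=\abs{U}$. The function $t\mapsto\half t^2\norm{Hv}_2^2+\lam\psi(tv)$ is convex, and its right derivative at zero is $\lam\nu$. Its derivative at $A$ is no smaller, so $A\norm{Hv}_2^2+\lam D(v)\ge\lam\nu$. Hence $D(v)\ge\nu/2$. If $\nu\le k$, we take $w=v$. Assume now that $\nu>k$.

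Put $c_I=\frac{d}{dt}\psi_I(tv)|_{t=A}$. Since $\psi(0)=0$ and $\psi$ has order $d$, \eqref{eq:mobius} gives
\[
D(v_J)=\sum_{I\subseteq J,\ 1\le\abs{I}\le d}c_I
\]
for non-empty $J\subseteq U$. The average of $D(v_J)/j$ over all $J\subseteq U$ of size $j$ is therefore
\[
q(j)=\sum_{I\subseteq U,\ 1\le\abs{I}\le d}c_I\,\frac{(j-1)(j-2)\cdots(j-\abs{I}+1)}{\nu(\nu-1)\cdots(\nu-\abs{I}+1)},
\]
where the numerator is 1 if $\abs{I}=1$. This is a polynomial of degree at most $d-1$, and $q(\nu)\ge1/2$.

Let $h=\lfloor k/d\rfloor\ge k/(2d)$, and let $Q$ be the maximum of $\abs{q}$ over the nodes $h,2h,\dots,dh$. These are integers in $[1,k]$. Lagrange interpolation gives
\[
\half\le q(\nu)\le Q\sum_{i=1}^d\frac{(\nu/h)^{d-1}}{(i-1)!\,(d-i)!}
=Q\,\frac{(2\nu/h)^{d-1}}{(d-1)!}
\le Q\,\Bigl(\frac{4eK}{k}\Bigr)^{d-1}.
\]
In the last step we used $d^{d-1}/(d-1)!=\prod_{i=1}^{d-1}(1+1/i)^i\le e^{d-1}$. At a node $j$ with $\abs{q(j)}=Q$, some $J$ of size $j$ has $\abs{D(v_J)}\ge Qj$. We take $w=v_J$. \qed

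\subsection{Proof of Lemma~\ref{lem:pigeon}}\label{app:pigeon}

Let $g=\lfloor N/p\rfloor$. The hypothesis forces $g\ge2$. Fix $p$ disjoint groups of $g$ indices. Choose one index uniformly and independently from each group, and let $z\in\{0,1\}^N$ be the indicator of the chosen indices.

By independence, $\mathbb{E}\norm{Hz-\mathbb{E}Hz}_2^2\le p$. So $Hz$ lies in a fixed ball of radius $\sqrt{2p}$ with probability at least $1/2$. By the volume bound, that ball is covered by at most $(1+8/\sqrt\delta)^M$ balls of radius $r=\sqrt{\delta p/8}$. One of these small balls, $\mathcal{B}$, satisfies
\[
\mathbb{P}(Hz\in\mathcal{B})\ge\bigl(2+16/\sqrt\delta\,\bigr)^{-M}>g^{-p/7}.
\]

Fix an outcome $z'$ with $Hz'\in\mathcal{B}$, and let $X$ count the groups in which $z$ agrees with $z'$. We have $2-1/g\le g^{3/5}$; this is checked directly for $g=2,3$, and $2\le g^{3/5}$ for $g\ge4$. Hence $\mathbb{E}g^X=(2-1/g)^p\le g^{3p/5}$, and Markov's inequality gives
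\[
\mathbb{P}(X\ge3p/4)\le g^{-3p/20}\le g^{-p/7}.
\]
Consequently, some outcome $z$ has $Hz\in\mathcal{B}$ and $X<3p/4$. The difference $v=z-z'$ is a sign vector with $p/2<\norm{v}_0\le2p$, and $\norm{Hv}_2^2\le4r^2=\delta p/2$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Let $V$ be the null space of $H$. If $\abs{I}\le d$, the coordinate projection $V\to\RR^I$ is onto. Otherwise, a non-zero vector supported in $I$ would be orthogonal to $V$, and so would lie in the row space. Since $F$ is convex, $\psi$ is convex on every line with direction in $V$. Its slope at the origin then gives $\psi(v)\ge\norm{v}_1$ for $v\in V$.

\medskip\noindent\emph{Part (a).}
The functions
\[
x\mapsto\frac1r\int_0^re^{-\tau}\psi(e^\tau x)\,d\tau,\qquad r=1,2,\dots,
\]
vanish at zero and share the Lipschitz constant of $\psi$. A subsequence therefore converges locally uniformly to a Lipschitz function $\Psi$. The integrand is bounded in $\tau$, so a fixed shift of the interval of integration changes the average by $O(1/r)$. Hence $\Psi(tx)=t\Psi(x)$ for $t>0$. Three properties pass from $\psi$ to $\Psi$: it has order $d$, it is convex on lines with direction in $V$, and $\Psi(v)\ge\norm{v}_1$ on $V$.

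By \eqref{eq:mobius}, $\Psi$ is the sum of the Lipschitz functions $\Psi_I$ with $\abs{I}\le d$. By Rademacher's theorem, each $\Psi_I$ is differentiable almost everywhere on $\RR^I$. The preimage of a null set under the surjection $V\to\RR^I$ is a null set of $V$. We may therefore choose $v\in V$, with no zero entry, such that $\Psi$ is differentiable as a function on $\RR^N$ at both $v$ and $-v$.

Let $g=\nabla\Psi(v)$ and fix $x\in\RR^N$. On $t\ge0$, the function
\[
t\mapsto\Psi(x+tv)-t\Psi(v)
\]
is convex. It equals $\Psi(x+tv)-\Psi(tv)$, so it is bounded, and hence non-increasing. For $t>0$ it also equals $t\,[\Psi(v+x/t)-\Psi(v)]$, which tends to $g\tr x$ as $t\to\infty$. Thus $\Psi(x)\ge g\tr x$ for all $x$. Homogeneity gives $\Psi(v)=g\tr v$. Therefore
\begin{equation}\label{eq:key}
\sum_n\abs{v_n}\le\Psi(v)=\sum_ng_nv_n\le\sum_n\abs{v_n}\,\Psi\bigl(\sign(v_n)\,e_n\bigr).
\end{equation}
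So $\Psi(w)\ge1$ for some $w=\pm e_n$. Since $\Psi(w)\le\limsup_{t\to\infty}\psi(tw)/t$, part (a) follows.

\medskip\noindent\emph{Part (b).}
We may assume that $\beta=\beta(\psi;k,A,\infty)$ is finite. Let $x$ be supported in a set $I$ with $\abs{I}\le d$, and let $n\in I$. If $\abs{x_n}\ge A$, then $\abs{\partial_n\psi(x)}\le\beta$. The function $\psi(x)+\norm{He_n}_2^2\,x_n^2/(2\lam)$ is convex in $x_n$. Comparing with its derivatives at $x_n=\pm A$, we find that for $\abs{x_n}<A$ the one-sided derivatives of $\psi$ in $x_n$ have magnitude at most $\beta+2A\norm{He_n}_2^2/\lam$.

Hence $\psi$ is Lipschitz on every coordinate subspace of dimension $d$. By \eqref{eq:mobius}, it is Lipschitz on $\RR^N$. Since $\limsup_{t\to\infty}\psi(\pm te_n)/t\le\beta$ for all $n$, part (a) gives $\beta\ge1$.

\medskip\noindent\emph{Part (c).}
The hypotheses give $-\norm{x}_1\le\Theta(x)\le0$. A concave function with these bounds is Lipschitz, so the proof of (a) applies. We have $\Psi(\pm e_n)\le1$ for all $n$. Inequality \eqref{eq:key}, used for $v$ and for $-v$, then forces $\Psi(\pm e_n)=1$ for all $n$.

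By concavity, $\Theta(\pm te_n)/t$ is non-increasing in $t>0$. It is non-positive, and its limit as $t\to\infty$ is $\Psi(\pm e_n)-1=0$. So $\Theta$ vanishes on the coordinate axes. Their convex hull is $\RR^N$, so concavity gives $\Theta\ge0$. Hence $\Theta=0$. \qed

\end{document}
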